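# Instance-Optimal Multi-Task Learning with Excess Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing tasks by their excess risks keeps noisy tasks from dominating multi-task training. For $m$ convex tasks, He et al. (2024) prove the rate $\tilde O(m/\sqrt T)$ after $T$ samples, and the best known rate is $\tilde O(\sqrt{m/T})$. Both bounds charge full price for every task, including those that play no role at the solution. We propose SlackMTL, which samples and weights each task by its slack, the amount by which its excess risk lies below the min-max value. Under the standard convexity and Lipschitz assumptions, it finds an $\varepsilon$-optimal model with

$$O\big(H(\varepsilon)\,[\log(1/\delta)+\log^2 m]\big)$$

expected samples. Here $H(\varepsilon)\le\sum_i(\varepsilon+\Delta_i)^{-2}$, and $\Delta_i$ is the slack of task $i$ at any one solution. The algorithm knows neither the slacks nor the optimal risks. The bound is dimension-free, never exceeds the best previous bound in order, and improves on it by up to a factor of nearly $m$. For every collection of convex risks, we also show that $\Omega(H(\varepsilon)\log(1/\delta))$ samples are necessary once a single pure-noise feature is present.

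## 1 Introduction

A task with noisy labels has a high loss even when it is fully learned, so weighting tasks by their losses favors the least informative ones. He et al. (2024) avoid this by minimizing the largest *excess* risk. Their main result, Theorem 3.1, bounds the error for $m$ convex tasks after $T$ steps by

$$2m\sqrt{10(B_\theta^2L^2+B_\ell^2\log m)/T},$$

where $B_\theta$, $L$ and $B_\ell$ bound the parameters, gradients and losses. The proof assumes unbiased access to the excess risks. Zhang et al. (2024) also learn the optimal risks, and reach accuracy $\varepsilon$ with $O(m\log m/\varepsilon^2)$ samples. This is the best general guarantee we know of, and in the worst case only its logarithm can be improved.

The worst case arises when all tasks are nearly tied at the solution. The situation that motivates excess risks is quite different. A few tasks are in real conflict, while the others are easy to fit or too noisy to have much excess risk. One would like to measure the conflicting tasks accurately and the others only roughly. The difficulty is that the two kinds can be told apart only at a solution. Elsewhere in the parameter space, any task may be the worst one.

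We show that this difficulty costs only logarithmic factors in $m$. Each step of our algorithm, SlackMTL, does three things: i) it estimates the slack of every task, ii) it samples one task, favoring small slacks through an inverse square, and iii) it takes a gradient step with task weights given by an inverse cube. If $k$ tasks are tied at some solution and the rest have slack at least $\Delta$, the sample size falls from $m/\varepsilon^2$ to $k/\varepsilon^2+m/\Delta^2$, up to logarithms.

For general problems, we identify a convex program whose value $H(\varepsilon)$ governs the sample complexity. We prove a convergence guarantee for a fixed budget, a stopping rule that certifies its output, and a lower bound for every collection of risks. The last two match up to a universal constant when $\log(1/\delta)\ge\log^2(2m)$.

## 2 Preliminaries

### 2.1 Excess Risks

Let $\Theta$ be a compact convex subset of a Euclidean space, with diameter at most $D$ and projection $\Pi$. A parameter $\theta\in\Theta$ collects all shared and task-specific parameters. Task $i$ has distribution $P_i$ and per-sample loss $\mathcal L_i$. Its risk and excess risk are

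$$\ell_i(\theta)=\mathbb E_{z\sim P_i}\mathcal L_i(\theta;z),\qquad \mathcal E_i(\theta)=\ell_i(\theta)-\min_{\theta'\in\Theta}\ell_i(\theta').$$

**Assumption 2.1.** Each risk $\ell_i$ is convex, and each $\mathcal L_i(\cdot\,;z)$ is $L$-Lipschitz. From a sample $z$ we can compute $\mathcal L_i(\theta;z)$ and a vector $g_i(\theta;z)$ of norm at most $L$ whose mean is a subgradient of $\ell_i$ at $\theta$.

This is the setting of He et al. (2024) with $D=2B_\theta$. The Lipschitz condition is imposed per sample, as in Zhang et al. (2024). We do not need the bound $B_\ell$.

### 2.2 Multi-Task Learning

There are $m\ge2$ tasks. The learner draws one sample at a time from a task of its choice. The min-max value and the error of a model are

$$\mathcal E^*=\min_{\theta\in\Theta}\max_{i\in[m]}\mathcal E_i(\theta),\qquad \operatorname{err}(\theta)=\max_{i\in[m]}\mathcal E_i(\theta)-\mathcal E^*.$$

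This error is at least the quantity bounded by He et al., which has a weighted average in place of the maximum.

**Definition 2.2 (Correct learner).** A learner is $(\varepsilon,\delta)$-correct on a class of problems if, on each of them, it stops almost surely and returns a model with error at most $\varepsilon$ with probability at least $1-\delta$.

**Definition 2.3 (Slack complexity).** For $\varepsilon>0$,

$$H(\varepsilon)=\inf_{\theta:\ \operatorname{err}(\theta)<\varepsilon}\ \sum_{i=1}^m\frac1{\big(\mathcal E^*+\varepsilon-\mathcal E_i(\theta)\big)^2}.$$

Let $\theta^*$ be any min-max solution, with slacks $\Delta_i=\mathcal E^*-\mathcal E_i(\theta^*)\ge0$. At every $\theta$ some task has excess risk at least $\mathcal E^*$, so

$$\frac1{\varepsilon^2}\le H(\varepsilon)\le\sum_{i=1}^m\frac1{(\varepsilon+\Delta_i)^2}\le\frac m{\varepsilon^2}.\tag{1}$$

Throughout, $C$ and $c$ denote positive universal constants.

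## 3 Multi-Task Learning with Slacks

Section 3.1 explains the design, and Section 3.2 gives the algorithm. Section 3.3 compares it with earlier methods, and Section 3.4 states the guarantees.

### 3.1 Motivations and Objectives

Suppose we are handed a model $\theta$ and asked to confirm that all its excess risks are below $\mathcal E^*+\varepsilon$. A task that clears this level by $d$ takes about $d^{-2}$ samples. Thus $H(\varepsilon)$ is the cost of checking the model that is cheapest to check. Our objective is to *find* a good model at nearly this cost.

The checking cost is itself convex in $\theta$, and its gradient weights each task by the inverse cube of its slack. This suggests using inverse squares to allocate samples and inverse cubes to weight gradients.

### 3.2 Algorithm

We rescale parameters by $D$ and losses by $DL$, so that $D=L=1$. Given a resolution $a>0$ and a vector $F\in\mathbb R^m$, define the *level* $\lambda(F)>\max_iF_i$ as the unique solution of

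$$\sum_{i=1}^m(\lambda(F)-F_i)^{-2}=a^{-2}.\tag{2}$$

**Algorithm 1: SlackMTL**

*Input:* budget $T$, resolution $a\le m^{-1/2}$, discount $\gamma$.

*Initialize* $\theta_1\in\Theta$ arbitrarily. For all $i$, set $\phi_{1,i}=\theta_1$, $F_{1,i}=0$ and $\bar s_{0,i}=a\sqrt m$.

*For* $t=1,\dots,T$:

1. Compute the slacks and their running averages,
$$s_{t,i}=\lambda(F_t)-F_{t,i},\qquad \bar s_{t,i}=(1-\gamma)\bar s_{t-1,i}+\gamma s_{t,i}.$$
2. Form the probability vectors
$$\alpha_{t,i}\propto s_{t,i}^{-3},\qquad q_{t,i}\propto \frac{a^2}{s_{t,i}^2}+\frac{a^2}{\bar s_{t,i}^2}+\frac1m.$$
3. Draw $I_t\sim q_t$ and $z_t\sim P_{I_t}$. With $i=I_t$, set $y_t=\mathcal L_i(\theta_t;z_t)-\mathcal L_i(\phi_{t,i};z_t)$ and update
$$\begin{aligned}
F_{t+1,i}&=F_{t,i}+\frac{\gamma}{q_{t,i}}\Big(y_t+\frac{s_{t,i}}4-F_{t,i}\Big),\\
\phi_{t+1,i}&=\Pi\Big(\phi_{t,i}-\frac{a\sqrt\gamma}{\bar s_{t,i}\,q_{t,i}}\,g_i(\phi_{t,i};z_t)\Big),\\
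\theta_{t+1}&=\Pi\Big(\theta_t-\frac{\sqrt\gamma\,\alpha_{t,i}}{q_{t,i}}\,g_i(\theta_t;z_t)\Big).
\end{aligned}$$
The entries of $F$ and $\phi$ for the other tasks are unchanged.

*Output* the averages $\hat\theta$ of $\theta_t$ and $\hat\alpha$ of $\alpha_t$, with weights proportional to $w_t=\gamma(1-\gamma)^{T-t}$.

**Excess risk estimation.** As in Zhang et al. (2024), each task trains a reference model $\phi_{t,i}$. A rarely sampled task has a poor reference model, so $y_t$ underestimates its excess risk. The bonus $s_{t,i}/4$ covers both this bias and the sampling noise.

**Sampling and weighting.** The first term of $q_t$ follows the current slack. The second keeps sampling a task whose slack was recently small, and it bounds the estimation error of each task by a small fraction of that task's own average slack. The third avoids a $\log\log T$ factor.

**Discounting.** Early iterates are produced before the slack tasks have been recognized. Geometric weights remove their influence at a cost of at most a factor $O(\log m)$.

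### 3.3 Conceptual Comparison

**ExcessMTL** (He et al., 2024) uses exponential weights and a Taylor estimate of the excess risks. We keep its objective but replace both components. Our guarantees concern Algorithm 1 and include the error of estimating the optimal risks.

**MERO** (Zhang et al., 2024) draws equally from all tasks. Theorem 3.5 shows that equal sampling requires order $m/\varepsilon^2$ samples whatever the slacks are, so a sharper analysis of that method cannot give our bound. Its weighted variant takes per-task budgets as input and solves a reweighted objective.

**GroupDRO with bandit sampling** (Haghtalab et al., 2022; Soma et al., 2022) uses one vector for both sampling and weighting. It attains $\tilde O(m/\varepsilon^2)$ for the largest raw risk.

**Sparse GroupDRO** (Nguyen et al., 2025) is the closest earlier improvement on the worst case. It assumes that at *every* parameter, some set of at most $k$ groups leads all others by a margin. The leading term then depends on $k$, with an overhead that grows with the dimension or with $1/\varepsilon$. We need slack at only *one* solution, allow a different slack for every task, and incur neither kind of overhead.

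### 3.4 Theoretical Analysis

Assumption 2.1 is in force throughout. Let $\delta\in(0,1)$, $\Lambda=\log(2m/\delta)$ and $C_0=10^7$. We have not optimized constants.

**Theorem 3.1 (Convergence).** *Run Algorithm 1 with $\gamma=\log(2m)/T$ and $a=\sqrt{C_0\gamma\Lambda}$. If $a>m^{-1/2}$, return $\theta_1$ and uniform weights instead. Put $K=225\,C_0D^2L^2\Lambda\log(2m)$. With probability at least $1-\delta$,*

$$\operatorname{err}(\hat\theta)\le\varepsilon\quad\text{for every }\varepsilon>0\text{ with }T\ge K\,H(\varepsilon).$$

*In particular, order the slacks at any solution as $\Delta_1\le\dots\le\Delta_m$. For every $k\in[m]$ with $T\ge2K\sum_{i>k}\Delta_i^{-2}$,*

$$\operatorname{err}(\hat\theta)\le\sqrt{2Kk/T}=\tilde O\big(DL\sqrt{k/T}\big).$$

The choice $k=m$ is always allowed. As the budget grows, tasks drop out of the rate until only the tied ones remain. The output is also approximately weakly Pareto optimal.

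**Corollary 3.2 (Pareto Optimality).** *On the same event and for the same $\varepsilon$,*

$$\sum_i\hat\alpha_i\ell_i(\hat\theta)-\min_{\theta\in\Theta}\sum_i\hat\alpha_i\ell_i(\theta)\le\varepsilon.$$

*Hence no model improves on $\hat\theta$ by more than $\varepsilon$ on every task.*

The proofs are in Appendix A. Since $H(\varepsilon)$ is unknown, Theorem 3.1 does not tell the user when to stop. Doubling the budget and testing each output resolves this, and improves the logarithms.

**Theorem 3.3 (Sample Complexity).** *For $0<\varepsilon\le DL$, there is an $(\varepsilon,\delta)$-correct learner, with no knowledge of the slacks or optimal risks, whose expected number of samples on every problem is at most*

$$C\,D^2L^2H(\varepsilon)\left[\log\frac1\delta+\log(2m)\,\log\frac{2m}{\varepsilon^2H(\varepsilon)}\right].\tag{3}$$

The proof is in Appendix B. By (1), the bracket is at most $\log(1/\delta)+\log^2(2m)$. Also, $x\log(2/x)\le1$ on $(0,1]$, so (3) is always $O(D^2L^2m\log(2m/\delta)/\varepsilon^2)$. This is the order of the bound of Zhang et al. (2024).

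**Remark 3.4 (GroupDRO).** If the losses lie in $[0,DL]$, these results also hold for raw risks, with $\ell_i$ replacing $\mathcal E_i$ in all definitions. In the algorithm and proofs, omit the reference models and replace their losses by zero. The test in Appendix B then estimates $\ell_i(\hat\theta)$ by a sample mean.

A statistical lower bound requires noise. Given any convex $L$-Lipschitz risks $\ell_i$ on $\Theta$, their *noisy extension* has parameters $(\theta,u)\in\Theta\times[-D,D]$ and losses

$$\mathcal L_i(\theta,u;z)=\ell_i(\theta)-8Lzu,\qquad z\text{ uniform on }\{-1,1\}.\tag{4}$$

The added feature is pure noise. It changes neither the risks nor $H$, and the new diameter and Lipschitz constant are at most $3D$ and $9L$.

**Theorem 3.5 (Instance Optimality).** *Fix any such risks, $0<\varepsilon\le DL$ and $\delta\le1/10$. Suppose a learner is $(\varepsilon,\delta)$-correct on all problems obtained from (4) by biasing the signs of at most one task. On the unbiased problem, its expected number of samples is at least*

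$$c\,D^2L^2H(\varepsilon)\log(1/\delta).$$

*If it samples all tasks equally often in expectation, that number is at least $c\,D^2L^2m\log(1/\delta)/\varepsilon^2$.*

The proof is in Appendix C. The bound applies even to a learner designed for the given functions $\ell_i$.

## 4 Examples

We take $D=L=1$ and omit logarithms. The last column follows from (1).

| Slacks at one solution | He et al. | Zhang et al. | SlackMTL |
|---|---|---|---|
| All zero | $m^2/\varepsilon^2$ | $m/\varepsilon^2$ | $m/\varepsilon^2$ |
| Evenly spread, $\Delta_i\asymp(i-1)/m$ | $m^2/\varepsilon^2$ | $m/\varepsilon^2$ | $1/\varepsilon^2+m/\varepsilon$ |
| $k$ zero, the rest of constant size | $m^2/\varepsilon^2$ | $m/\varepsilon^2$ | $k/\varepsilon^2+m$ |

With $k=O(1)$ and $m\asymp\varepsilon^{-2}$, the last row improves $\varepsilon^{-4}$ to $\varepsilon^{-2}$.

**Label noise.** Suppose the loss averaged over a uniformly random label does not depend on $\theta$, as with the linear loss for binary labels. Replacing each label of task $i$ by a uniform one with probability $r_i$ then multiplies its excess risk by $1-r_i$. If $\mathcal E^*>0$ and all but $k$ tasks have $1-r_i\le\mathcal E^*/2$, then

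$$H(\varepsilon)\le k/\varepsilon^2+4m/(\mathcal E^*)^2.$$

The heavily corrupted tasks contribute a cost that does not grow as $\varepsilon\to0$.

## 5 Related Work

**Min-max learning.** The analysis of He et al. builds on Nemirovski et al. (2009) and Sagawa et al. (2020). Agarwal & Zhang (2022) study the excess-risk objective under distribution shift. Hanashiro et al. (2026) show that competing with each distribution's own Bayes error carries an additional statistical cost in classification.

**Instance-dependent bounds.** Sums of inverse squared gaps are classical in best-arm identification (Even-Dar et al., 2006; Kaufmann et al., 2016). Minimizing over the correct answers appears in Degenne & Koolen (2019). Gap-dependent results also exist for finite matrix games (Maiti et al., 2023; Ito et al., 2025) and for multi-distribution learning (Hanashiro & Jaillet, 2023). Our bounds cover convex parameter sets of any dimension and do not require a unique solution.

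**Techniques.** Equation (2) is the implicit normalization of Audibert & Bubeck (2009), and optimistic bonuses for importance-weighted estimates go back to Auer et al. (2002). Lemma A.5 is a self-bounding argument in the style of Zimmert & Seldin (2021). Searching at low confidence and verifying at high confidence is due to Karnin (2016), and estimating optimal values along stochastic gradient iterates follows Lan et al. (2012). The new ingredients are the separate exponents for sampling and weighting, and the control of each task's error by its discounted average slack.

## 6 Conclusion

Up to logarithmic factors in $m$, finding a model with near-minimal worst excess risk costs no more than checking the most easily checked such model. This replaces the number of tasks in earlier guarantees by a quantity that is optimal for every collection of convex risks under worst-case noise. At constant confidence, a gap of at most $O(\log^2m)$ remains between our bounds. We do not address non-convex risks or adaptation to unusually small noise.

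## A Proof for Convergence

In all appendices $D=L=1$, so $0\le\mathcal E_i\le1$ and $|y_t|\le1$. For $\varepsilon\le1$, every denominator in Definition 2.3 is at most 4, so

$$H(\varepsilon)\ge m/4.\tag{5}$$

The lemmas below hold for any run with $a\sqrt m\le1$ and $\gamma=\nu^2a^2$, where $\nu^2=1/(C_0\Lambda)\le10^{-7}$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds, and set

$$\lambda_t=\lambda(F_t),\qquad \rho_t=\langle\alpha_t,s_t\rangle,\qquad R=\sum_{t=1}^Tw_t\rho_t,\qquad w_0=(1-\gamma)^T=1-\sum_{t=1}^Tw_t.$$

Sums over $t$ run from $1$ to $T$. The vectors $s_t,\bar s_t,\alpha_t,q_t$ are determined before the draw in round $t$.

**Lemma A.1.** *For all $t$ and $i$:*

*(a) $F_{t,i}\in[-1,2]$, both $s_{t,i}$ and $\bar s_{t,i}$ lie in $[a,4]$, and $\sum_j\bar s_{t,j}^{-2}\le a^{-2}$.*

*(b) $1/q_{t,i}\le\min\{3s_{t,i}^2/a^2,\ 3s_{t,i}\bar s_{t,i}/(2a^2),\ 3m\}$.*

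*(c) For every positive vector $d$, $\rho_t\le a\,\langle\alpha_t,d\rangle\,(\sum_jd_j^{-2})^{1/2}$. Also $a\le\rho_t\le a\sqrt m$.*

*(d) $\alpha_{t,i}/q_{t,i}\le3\rho_t/s_{t,i}\le3\rho_t/a$.*

*Proof.* Equation (2) gives $s_{t,i}\ge a$ and $\min_is_{t,i}\le a\sqrt m\le1$. Convexity of $x^{-2}$ and induction give $\sum_j\bar s_{t,j}^{-2}\le a^{-2}$. The normalizer of $q_t$ is therefore at most 3. This proves (b), using the AM–GM inequality for the middle bound.

If $F_t\in[-1,2]^m$, then $s_{t,i}\le4$, so $y_t+s_{t,i}/4\in[-1,2]$. Since $\gamma/q_{t,i}\le3\gamma m\le1$, the update of $F$ is a convex combination. This proves (a) by induction.

By (2), $\alpha_{t,i}=\rho_ta^2s_{t,i}^{-3}$, which with (b) proves (d). Hölder's inequality gives

$$a^{-2}=\sum_js_{t,j}^{-2}\le\Big(\sum_js_{t,j}^{-3}d_j\Big)^{2/3}\Big(\sum_jd_j^{-2}\Big)^{1/3}.$$

Raising this to the power $3/2$ and multiplying by $\rho_ta^3$ proves the first claim of (c). Taking $d=(1,\dots,1)$ gives $\rho_t\le a\sqrt m$, and $s_{t,i}\ge a$ gives $\rho_t\ge a$. ∎

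**Lemma A.2.** *Let $s_j=\lambda(F)-F_j$, $W=\sum_js_j^{-3}$ and $\alpha_j=s_j^{-3}/W$. If $|x|\le s_i/32$, then*

$$\lambda(F+xe_i)\le\lambda(F)+\alpha_i\big(x+32x^2/s_i\big).$$

*Proof.* Call the last term $\mu$. It lies between $0$ and $2\alpha_ix$, so $|\mu-x|\le|x|$. Since $\alpha_i\le(s_{\min}/s_i)^3$, we have $\alpha_is_i\le s_{\min}$. Hence

$$|\mu|\le s_{\min}/16,\qquad \mu^2/s_{\min}\le4\alpha_ix^2/s_i.$$

For $|v|\le1/2$ we have $(1+v)^{-2}\le1-2v+8v^2$. Applying this to each term gives

$$\begin{aligned}
\sum_j\big(s_j+\mu-x\mathbf 1_{j=i}\big)^{-2}-a^{-2}
&\le-2W(\mu-\alpha_ix)+8W\Big(\frac{\mu^2}{s_{\min}}+\frac{\alpha_ix^2}{s_i}\Big)\\
&\le(-64+40)\,\frac{W\alpha_ix^2}{s_i}\le0.
\end{aligned}$$

The number $\lambda(F)+\mu$ exceeds every coordinate of $F+xe_i$, and the left side of (2) decreases in the level. The claim follows. ∎

We use Bernstein's inequality for Euclidean martingales, a consequence of Theorem 3.4 of Pinelis (1994). If martingale differences satisfy $\|M_t\|\le r$ and $\sum_t\mathbb E_t\|M_t\|^2\le v$ almost surely, then

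$$\Pr\Big(\Big\|\sum_tM_t\Big\|>\sqrt{2vx}+\tfrac23rx\Big)\le2e^{-x}.\tag{6}$$

**Lemma A.3.** *Let $X_t$ be scalars or vectors determined by the first $t$ rounds, and let $M=\sum_tw_t(X_t-\mathbb E_tX_t)$. In each case below, the conclusion holds with probability at least $1-\delta/(4m)$.*

*(a) If $\|X_t\|\le6\cdot\mathbf 1_{I_t=i}/q_{t,i}$ for all $t$ and a fixed $i$, then $\|M\|\le\bar s_{T,i}/32$.*

*(b) If $\|X_t\|\le6\alpha_{t,I_t}/q_{t,I_t}$ for all $t$, then $\|M\|\le(a+R)/32$.*

*Proof.* Let $\beta_t=e_i$ in case (a) and $\beta_t=\alpha_t$ in case (b). We first construct a predictable nondecreasing sequence $b_t$ with $b_T\in[a,2a\sqrt m]$ and

$$w_t\max_j\frac{\beta_{t,j}}{q_{t,j}}\le6\nu^2b_t,\qquad \sum_{r=1}^tw_r^2\sum_j\frac{\beta_{r,j}^2}{q_{r,j}}\le3\nu^2b_t^2.\tag{7}$$

In case (a), put

$$B_t=\frac{w_t\bar s_{t,i}}\gamma=w_0a\sqrt m+\sum_{r=1}^tw_rs_{r,i}.\tag{8}$$

This sequence is nondecreasing, and $B_T=\bar s_{T,i}$. By Lemma A.1(b), $w_t/q_{t,i}\le\frac32\nu^2s_{t,i}B_t$. The two left sides in (7) are thus at most $6\nu^2B_t$ and $\frac32\nu^2B_t^2$. Both are also at most $3\gamma m=3\nu^2(a\sqrt m)^2$. Since $a\sqrt m\le1$, we may take $b_t=\min\{B_t,a\sqrt m\}$.

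In case (b), take $b_t=a+\sum_{r=1}^tw_r\rho_r$. By Lemma A.1(d), the two left sides are at most $3\nu^2a\rho_t$ and $3\nu^2a\sum_{r=1}^tw_r\rho_r$. Since $\rho_t\le1$, (7) holds.

Now fix $b=2^ja$ with $0\le j\le\lceil\log_2(2\sqrt m)\rceil$. There are at most $2m$ such values. By (7), the differences $w_t(X_t-\mathbb E_tX_t)\mathbf 1_{b_t\le b}$ satisfy the conditions of (6) with $r=72\nu^2b$ and $v=108\nu^2b^2$. With $x=4\Lambda$, the norm of their sum is at most

$$b\big(\sqrt{864/C_0}+192/C_0\big)\le b/64.$$

This holds for all these $b$ at once, except with probability $4me^{-4\Lambda}\le\delta/(4m)$. Choose the smallest $b\ge b_T$. Then all indicators equal one and $b\le2b_T$, so $\|M\|\le b_T/32$. ∎

Let $\hat\phi_i$ be the average of $\phi_{t,i}$ with weights proportional to $w_t\alpha_{t,i}$. Define

$$U=\max_i\Big[\mathcal E_i(\hat\theta)+\frac{\bar s_{T,i}}8\Big],\qquad V=\min_{\theta\in\Theta}\sum_i\hat\alpha_i\big(\ell_i(\theta)-\ell_i(\hat\phi_i)\big).$$

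Since $\ell_i(\hat\phi_i)\ge\min_\Theta\ell_i$, we always have

$$V\le\min_\theta\sum_i\hat\alpha_i\mathcal E_i(\theta)\le\mathcal E^*\le\max_i\mathcal E_i(\hat\theta)\le U.\tag{9}$$

**Lemma A.4.** *Suppose $w_0\le1/2$, and let $\hat\rho=R/(1-w_0)$. With probability at least $1-\delta$,*

$$U-V\le3\hat\rho+3w_0a\sqrt m.$$

*Proof.* We apply Lemma A.3 a total of $2m+3\le4m$ times, and work on the event that all its conclusions hold.

We also use the standard bound for projected gradient steps. If $x_{t+1}=\Pi(x_t-\eta_tG_t)$ and $w_t/\eta_t$ is nondecreasing, then for all $x\in\Theta$,

$$\sum_tw_t\Big(\langle G_t,x_t-x\rangle-\frac{\eta_t}2\|G_t\|^2\Big)\le\frac{w_T}{2\eta_T}.\tag{10}$$

Indeed, the expression in parentheses is at most $(\|x_t-x\|^2-\|x_{t+1}-x\|^2)/(2\eta_t)$, and we sum by parts using $D=1$.

*Step 1: the reference models.* Fix $i$ and a minimizer $\phi^*$ of $\ell_i$. The sequence $\phi_{t,i}$ takes projected steps with

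$$G_t=\frac{\mathbf 1_{I_t=i}}{q_{t,i}}\,g_i(\phi_{t,i};z_t),\qquad \eta_t=\frac{\nu a^2}{\bar s_{t,i}}.$$

By (8), $w_t/\eta_t=\nu B_t$ is nondecreasing. By Lemma A.1, $\eta_t/q_{t,i}\le\frac32\nu s_{t,i}\le1$. So $X_t=\langle G_t,\phi_{t,i}-\phi^*\rangle-\frac{\eta_t}2\|G_t\|^2$ satisfies the hypothesis of Lemma A.3(a). Convexity gives $\mathbb E_tX_t\ge\mathcal E_i(\phi_{t,i})-\frac34\nu s_{t,i}$. With (8) and (10), we obtain

$$\sum_tw_t\mathcal E_i(\phi_{t,i})\le\Big(\frac\nu2+\frac{3\nu}4+\frac1{32}\Big)\bar s_{T,i}\le\frac{\bar s_{T,i}}{16}.\tag{11}$$

*Step 2: the level bounds every task.* Write $F_{t+1,i}=F_{t,i}+\gamma Y_{t,i}$ and $\bar y_{t,i}=\mathcal E_i(\theta_t)-\mathcal E_i(\phi_{t,i})$. Then

$$|Y_{t,i}|\le\frac{3\cdot\mathbf 1_{I_t=i}}{q_{t,i}},\qquad \mathbb E_tY_{t,i}=\bar y_{t,i}+\frac{s_{t,i}}4-F_{t,i}.$$

Unrolling the recursion from $F_1=0$ gives

$$F_{T+1,i}=\sum_tw_t\Big(\bar y_{t,i}+\frac{s_{t,i}}4\Big)+\sum_tw_t(Y_{t,i}-\mathbb E_tY_{t,i}).$$

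Apply Lemma A.3(a), (8), (11) and $F_{T+1,i}<\lambda_{T+1}$. For every $i$,

$$\sum_tw_t\mathcal E_i(\theta_t)+\frac{\bar s_{T,i}}8\le\lambda_{T+1}+\frac{w_0a\sqrt m}4.\tag{12}$$

*Step 3: the evolution of the level.* For $i=I_t$, we have $|\gamma Y_{t,i}|\le9\nu^2s_{t,i}^2\le s_{t,i}/32$. Lemma A.2 gives $\lambda_{t+1}\le\lambda_t+\gamma X_t$, where now

$$X_t=\alpha_{t,i}\big(Y_{t,i}+32\gamma Y_{t,i}^2/s_{t,i}\big),\qquad |X_t|\le6\alpha_{t,i}/q_{t,i}.$$

We have $\langle\alpha_t,F_t\rangle=\lambda_t-\rho_t$. Lemma A.1(d) and (2) give $\sum_j\alpha_{t,j}/(q_{t,j}s_{t,j})\le3\rho_t/a^2$. Hence

$$\mathbb E_tX_t\le\langle\alpha_t,\bar y_t\rangle-\lambda_t+\Big(\frac54+864\nu^2\Big)\rho_t\le\langle\alpha_t,\bar y_t\rangle-\lambda_t+2\rho_t.$$

Unroll from $\lambda_1=a\sqrt m$ and apply Lemma A.3(b):

$$\lambda_{T+1}\le w_0a\sqrt m+\sum_tw_t\langle\alpha_t,\bar y_t\rangle+2R+\frac{a+R}{32}.\tag{13}$$

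*Step 4: the joint model.* Let $G_t=(\alpha_{t,I_t}/q_{t,I_t})\,g_{I_t}(\theta_t;z_t)$. Its conditional mean is a subgradient of $\sum_i\alpha_{t,i}\ell_i$ at $\theta_t$. By Lemma A.1(d),

$$\sqrt\gamma\,\|G_t\|\le3\nu\rho_t\le1,\qquad \sqrt\gamma\,\mathbb E_t\|G_t\|^2\le3\nu\rho_t.$$

Apply Lemma A.3(b) to the scalars $\langle G_t,\theta_t-\theta_1\rangle-\frac{\sqrt\gamma}2\|G_t\|^2$ and to the vectors $G_t$. Combining these with (10) and $\|\theta_1-\theta\|\le1$, we get, for all $\theta\in\Theta$ at once,

$$\sum_tw_t\sum_i\alpha_{t,i}\big(\ell_i(\theta_t)-\ell_i(\theta)\big)\le\frac{\nu a}2+\frac{3\nu R}2+\frac{a+R}{16}.\tag{14}$$

*Step 5: combining the bounds.* Since $\rho_t\ge a$ and $w_0\le1/2$, we have $a\le2R$. Substitute $\bar y_{t,i}=\ell_i(\theta_t)-\ell_i(\phi_{t,i})$ in (13) and use (14). Applying Jensen's inequality to $\hat\phi_i$ and minimizing over $\theta$ yields

$$\lambda_{T+1}\le(1-w_0)V+3R+w_0a\sqrt m.$$

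Insert this in (12), divide by $1-w_0\in[1/2,1]$, and apply Jensen's inequality to $\hat\theta$. ∎

The last lemma shows that the slacks of any good model absorb the term $\hat\rho$.

**Lemma A.5.** *On the event of Lemma A.4, we have $U-V\le\varepsilon/2$ for every $\varepsilon$ such that*

$$a\sqrt{H(\varepsilon)}\le\frac1{15}\qquad\text{and}\qquad w_0a\sqrt m\le\frac\varepsilon{15}.$$

*Proof.* Take $\theta$ with $\operatorname{err}(\theta)<\varepsilon$, and set $d_i=\mathcal E^*+\varepsilon-\mathcal E_i(\theta)>0$. By (9),

$$\langle\hat\alpha,d\rangle=\mathcal E^*+\varepsilon-\sum_i\hat\alpha_i\mathcal E_i(\theta)\le U-V+\varepsilon.$$

Average Lemma A.1(c) over $t$ and take the infimum over $\theta$:

$$\hat\rho\le a\sqrt{H(\varepsilon)}\,(U-V+\varepsilon).$$

Lemma A.4 now gives $U-V\le\frac15(U-V+\varepsilon)+\frac\varepsilon5$, which rearranges to the claim. ∎

*Proof of Theorem 3.1 and Corollary 3.2.* Both claims are trivial for $\varepsilon\ge1$. For $\varepsilon<1$, the condition $T\ge KH(\varepsilon)$ says exactly that $a\sqrt{H(\varepsilon)}\le1/15$. By (5), $a\sqrt m\le1$, so the algorithm runs. By (1), $a\le\varepsilon/15$. Also $w_0\le e^{-\gamma T}=1/(2m)$.

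Lemma A.5 therefore applies, on an event that does not depend on $\varepsilon$. By (9), $U-V$ bounds both $\operatorname{err}(\hat\theta)$ and the left side of Corollary 3.2. For the last claim of the theorem, take $\varepsilon=\sqrt{2Kk/T}$ and use $H(\varepsilon)\le k/\varepsilon^2+\sum_{i>k}\Delta_i^{-2}$. ∎

## B Proof for Sample Complexity

The stopping rule uses a standard estimate of an optimal value.

**Lemma B.1.** *Let $f$ be convex on $\Theta$. Suppose one sample provides, at any chosen point, an unbiased value estimate in $[-1,1]$ and an unbiased subgradient estimate of norm at most 1. Then $n=\lceil49\tau^{-2}\log(4/\delta')\rceil$ samples suffice to estimate $\min_\Theta f$ within $\tau$ with probability at least $1-\delta'$.*

*Proof.* Run projected stochastic gradient descent with step $1/\sqrt n$, and return the average observed value. The average linearized regret against a minimizer is at most $1/\sqrt n$. The value noise and the gradient noise in this regret are both martingale differences bounded by 2. By the Azuma–Hoeffding inequality, with probability at least $1-\delta'$ both averages have absolute value at most $\sqrt{8\log(4/\delta')/n}$. The total error is then at most $7\sqrt{\log(4/\delta')/n}\le\tau$. ∎

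*Proof of Theorem 3.3.* The learner proceeds in stages $j=1,2,\dots$, each with fresh samples. Let $h_j=2^j\max\{m,\varepsilon^{-2}\}$. Stage $j$ has two parts.

*Search.* Run Algorithm 1 with

$$a=h_j^{-1/2},\qquad \gamma=\frac{a^2}{C_0\log(16m)},\qquad T=\Big\lceil\frac1\gamma\log\Big(2+\frac{15a\sqrt m}\varepsilon\Big)\Big\rceil.$$

These parameters satisfy the conditions of Appendix A with failure probability $1/8$. They also ensure $w_0\le1/2$ and $w_0a\sqrt m\le\varepsilon/15$.

*Test.* Apply Lemma B.1 a total of $m+1$ times, each with $\delta'=\delta2^{-j}/(8(m+1))$.

- For each $i$, the function $\ell_i(\cdot)-\ell_i(\hat\theta)$ has minimum $-\mathcal E_i(\hat\theta)$. Obtain an estimate $\hat{\mathcal E}_i$ of $\mathcal E_i(\hat\theta)$ with accuracy $\bar s_{T,i}/16$.
- The function $\sum_i\hat\alpha_i(\ell_i(\cdot)-\ell_i(\hat\phi_i))$ is sampled by first drawing $i\sim\hat\alpha$. Obtain an estimate $\hat V$ of its minimum $V$ with accuracy $\varepsilon/4$.

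In both cases a value estimate is a difference of two losses on the same sample, so it lies in $[-1,1]$. Set

$$U'=\max_i\big(\hat{\mathcal E}_i+\bar s_{T,i}/16\big),\qquad V'=\hat V-\varepsilon/4.$$

Stop and return $\hat\theta$ if $U'-V'\le\varepsilon$.

*Correctness.* With probability at least $1-\delta$, all estimates in all stages are accurate. Accurate estimates satisfy

$$\max_i\mathcal E_i(\hat\theta)\le U'\le U,\qquad V-\varepsilon/2\le V'\le V\le\mathcal E^*.\tag{15}$$

Any returned model then has error at most $U'-V'\le\varepsilon$.

*Expected cost.* Write $H=H(\varepsilon)$. Since $\sum_i\bar s_{T,i}^{-2}\le h_j$, stage $j$ uses at most

$$n_j=Ch_j\Big[\log(2m)\log\Big(2+\frac m{\varepsilon^2h_j}\Big)+\log\frac1\delta+j\Big]$$

samples. Let $j^*$ be the first index with $h_j\ge225H$. By (1) and (5), $\max\{m,\varepsilon^{-2}\}\le4H$. Hence $h_{j^*}\le450H$ and $j^*\le\log_2(450m)$.

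At any stage $j\ge j^*$, Lemma A.5 gives $U-V\le\varepsilon/2$ with probability at least $7/8$. The estimates of that stage are accurate with probability at least $7/8$. By (15), the stage stops with probability at least $3/4$, whatever happened earlier. So the learner stops almost surely, and its expected cost is at most

$$\sum_{j\le j^*}n_j+\sum_{j>j^*}4^{-(j-j^*)}n_j.$$

The term with index $j$ is at most $C(1+|j-j^*|)2^{-|j-j^*|}n_{j^*}$. The total is thus $O(n_{j^*})$, which is bounded by (3). ∎

## C Proof for Instance Optimality

We use Lemma 1 of Kaufmann et al. (2016). Suppose two problems differ only in the sample law of task $i$, which is $Q_0$ in the first and $Q_1$ in the second. Let $N_i$ count the samples from that task. For any event $A$ determined when the learner stops,

$$\mathbb E_0[N_i]\,\mathrm{KL}(Q_0\|Q_1)\ge\mathrm{kl}\big(\mathbb P_0(A),\mathbb P_1(A)\big),\tag{16}$$

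where $\mathrm{kl}$ is the binary relative entropy.

*Proof of Theorem 3.5.* Let $\mathbb P_0$ refer to the unbiased problem and let $(\hat\theta,\hat u)$ be the output. Put $d_i=\mathcal E^*+\varepsilon-\mathcal E_i(\hat\theta)$. The event $G=\{d_i\ge0\text{ for all }i\}$ has $\mathbb P_0(G)\ge1-\delta$. Define

$$\bar d_i=\mathbb E_0[d_i\mid G]\in[0,2],\qquad \tau_i=2(\bar d_i+\varepsilon)\le6.$$

*The numbers $\tau_i$ bound $H$.* Let $\theta'$ be the midpoint of $\mathbb E_0[\hat\theta\mid G]$ and a min-max solution. By convexity,

$$\mathcal E^*+\varepsilon-\mathcal E_i(\theta')\ge\frac{\bar d_i+\varepsilon}2=\frac{\tau_i}4>0\quad\text{for all }i.$$

So $\theta'$ is feasible in Definition 2.3. The left side is also at most $\varepsilon$ for some $i$. Therefore

$$H(\varepsilon)\le16\sum_i\tau_i^{-2},\qquad \min_i\tau_i\le4\varepsilon.\tag{17}$$

*Each task must be sampled.* Fix $i$. Markov's inequality gives $\mathbb P_0(d_i<\tau_i\mid G)\ge1/2$. Hence, for some sign $\sigma\in\{-1,1\}$, the event

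$$A=\{d_i<\tau_i,\ \sigma\hat u\le0\}$$

has $\mathbb P_0(A)\ge(1-\delta)/4\ge1/5$.

Let $\mathbb P_1$ refer to the problem in which the signs of task $i$ have mean $\sigma\tau_i/8$. The excess risk of that task becomes

$$\mathcal E_i(\theta)+\tau_i(1-\sigma u),$$

and the other excess risks do not change. The added term is nonnegative and vanishes at $u=\sigma$, so the min-max value is still $\mathcal E^*$. On $A$, the output has excess risk at least $\mathcal E_i(\hat\theta)+\tau_i>\mathcal E^*+\varepsilon$ on task $i$. Correctness therefore forces $\mathbb P_1(A)\le\delta$.

Since $\tau_i/8\le3/4$, the divergence per sample is $-\frac12\log(1-\tau_i^2/64)\le\tau_i^2/64$. For $\delta\le1/10$ we have $\mathrm{kl}(1/5,\delta)\ge c\log(1/\delta)$. Thus (16) gives

$$\mathbb E_0[N_i]\ge c\,\tau_i^{-2}\log(1/\delta).$$

Summing over $i$ and using the first part of (17) proves the first claim. If all the $\mathbb E_0[N_i]$ are equal, the second part of (17) shows that each is at least $c\,\varepsilon^{-2}\log(1/\delta)$, which proves the second. ∎
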